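# Which Networks Admit Distributed Nonblocking Supervisors? A Decidability Dichotomy in Latency, Jitter and Loss for Independent Timed Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks over which communication networks a timed discrete-event system can be controlled. The plant consists of partially observed subsystems that share only a global clock, and the specification is given by legal and marked global states. The supervisors exchange freely designed packets over two-way FIFO links. Each link has a minimum delay $L$, a maximum delay $N$, and a bound $M$ on consecutive losses. We consider the problem of deciding whether safe nonblocking supervisors exist for every network within given parameter ranges. For any catalog of link types definable in Presburger arithmetic, we prove that this problem is decidable if and only if $N+M$ is bounded by a function of $L$. In the decidable case there is, for every topology, a computable cutoff beyond which link parameters do not matter. Otherwise the problem is undecidable for two fully observed subsystems and one link. In particular, when delays range over $[0,N]$, the largest tolerable $N$ has no computable bound. Without the nonblocking requirement, the problem is decidable for all Presburger catalogs.

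## I. Introduction

Supervisory control of discrete-event systems (DESs) began with [1] and was extended to timed systems in [2]. A large plant is usually run by several supervisors connected by a network that delays and loses messages. Hou and Li [3] model this situation for independent timed subsystems with a common $tick$, and give conditions for achieving a specification exactly over one given network. A designer, however, must also choose the network, and so needs to know which delays and losses the plant can tolerate.

In [4], [5], delays between supervisors are counted in event occurrences, and [4] shows that synthesis is undecidable for unbounded delays. In [6], maximal delay bounds are computed for a given set of localized supervisors, one channel at a time. For a single controller with a constant delay, [7] proves a conjecture of [8]: a game that can be won under a certain exponential delay can be won under every delay. That proof builds on the theory of delay games [9], [10]. For several controllers, synthesis is undecidable in general [11] and decidable under hierarchical information [12], [13]. References [14], [15] classify message adversaries for two processes, with the adversary fixed. To our knowledge, these works leave open whether the tolerable delays and losses can be computed for supervisors with private sensors.

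We study the plants of [3], with specifications given by sets of global states, and let the supervisors choose what to send. A two-way link has a *latency* $L$, a *jitter* $N-L$, and loss bursts of length at most $M$. The *tolerance problem* asks whether every network within given ranges admits a solution. The solution may depend on the network.

Our main result (Theorem 1) concerns catalogs of link types defined by linear constraints. The tolerance problem is decidable exactly when jitter and burst length are bounded in terms of latency. Thus latency alone is never an obstacle, while uncertainty is. For the delay range $[0,N]$ used in [3], every single $N$ can be decided, but no algorithm tells whether all $N$ are tolerable. The difficulty comes from nonblockingness, since it disappears for safety and for exact matching (Theorem 4).

Unlike [3], [6], we range over all supervisors, all protocols and infinitely many networks. Unlike [7], [8], we allow many controllers, separate parameters on each link, jitter and losses. Unlike the hierarchical results in [12], [13], ours allow information that remains incomparable forever.

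Several ingredients are borrowed. Closely connected supervisors are merged by the common-information method [16]. Replacing histories by representatives is related to [17], cutting time into blocks follows [9], [10], and we use the breakpoint construction [18]. The undecidability proof combines the coordinated-attack argument [19] with the encoding of computations along chains of indistinguishable histories [11], [15], [20].

Section II fixes notation, and Section III develops the model. Section IV presents the results, and Section V closes the paper. The longer proofs are in the Appendix.

## II. Preliminaries

For $i=1,\dots,n$, subsystem $G_i=(Q_i,\Sigma_i\cup\{tick\},\delta_i,q_{0,i})$ is a finite deterministic automaton with a partial transition function. The sets $\Sigma_i$ are pairwise disjoint. Each has arbitrary subsets of controllable, observable and enforceable events. As in [3], every cycle of $G_i$ contains $tick$, and some enforceable event is active wherever $tick$ is not.

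The plant is $G=G_1\|\cdots\|G_n$, with state set $Q=\prod_iQ_i$. *Slot* $t\ge1$ is the period that ends with the $t$-th $tick$.

A *specification* consists of legal states $Q_H\subseteq Q$, marked states $Q_m\subseteq Q$, and a possibly empty set $R$ of *required* transitions of $G$. These refer to the product itself. This is a real restriction, because adding a specification's memory to the plant would destroy the independence of the subsystems.

We use the decidability of Presburger arithmetic and of emptiness for Büchi automata. We also use Berger's theorem [21]: it is undecidable whether a finite set of Wang tiles can tile the plane. By compactness, it can if and only if it can tile every finite square.

## III. Modeling the Networked Control System

### A. Links and supervisors

**Definition 1.** A *link type* is a triple $(L,N,M)$ of nonnegative integers with $L\le N$. A *network* is an undirected graph on $\{1,\dots,n\}$ with a type on each link. A link consists of two independent channels of that type, one in each direction.

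At the end of each slot $t$, one packet enters each channel. The channel nondeterministically gives it a *fate*: it is lost, or it has a delay $d\in[L,N]$ and is read at the start of slot $t+1+d$. Packets are read in the order sent, and at most $M$ consecutive packets are lost.

Delay $N$ is always a legal fate. Put $U=N+M+1$. We use two facts.

- One of the packets sent in slots $t,\dots,t+M$ is read by the start of slot $t+U$.
- If $t=1$ or packet $t-1$ was not lost, the channel can lose $M$ packets and delay all later ones by $N$. Then nothing sent from slot $t$ on is read before slot $t+U$. We call this a *blackout from slot $t$*.

The *view* of supervisor $i$ is the sequence of ticks, observable events of $G_i$, and packets that it has seen. The supervisor maps its view to the packets it sends and to a *command*, which is a subset of $\Sigma_i\cup\{tick\}$ containing the uncontrollable events of $\Sigma_i$.

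An event of $\Sigma_i$ can occur if it is active and belongs to command $i$. The event $tick$ can occur if it is active and belongs to all commands. A *history* is a finite plant string, with the fates of the packets sent so far, that is possible under these rules.

**Definition 2.** A set of supervisors is a *solution* if the following hold after every history.

1. *Admissibility:* if $tick$ cannot occur, some enforceable event can.
2. *Safety:* the state is in $Q_H$, and every required transition from it can occur.
3. *Nonblockingness:* some extension of the history ends in $Q_m$.

A network is *tolerable* if it admits a solution.

As in [3], the extension in condition 3 may use any legal behavior of the channels. *Exact matching* is the case where $R$ contains all transitions between legal states and the subautomaton $H$ on $Q_H$ is nonblocking. The controlled plant then generates exactly $\mathcal L(H)$.

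**Remark 1.** The channels of [3] forward prescribed events, have $L=0$, and may lose designated events without limit. Here packets are designed with the supervisors and read at slot boundaries, both directions of a link have the same type, and bursts are bounded. Fixing fates at sending time does not affect condition 3, since any history can be prolonged until its packets in transit are settled.

A *catalog* $\mathfrak C$ is a set of link types definable in Presburger arithmetic, for instance by linear inequalities.

**Problem 1** (tolerance problem for $\mathfrak C$). The input is a plant, a specification, a graph, and, for each link, lower and possibly infinite upper bounds on $L,N,M$. Decide whether every network on this graph whose types lie in $\mathfrak C$ and obey the bounds is tolerable.

### B. The slot-level model

An *agent* is a finite tuple $(X,x^0,A,O,\Delta)$ with $\emptyset\ne\Delta(x,a)\subseteq O\times X$. In each slot it takes an action $a$, and some $(o,x')\in\Delta(x,a)$ gives its observation and next state.

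We turn $G_i$ into an agent. An action is a table assigning a command to each observable string of length less than $|Q_i|$. A state is either an absorbing error state $\bot$ or a pair $(q,V)$, where $V$ is a set of state–command pairs. The initial state is $(q_{0,i},\emptyset)$. From $(q,V)$, action $a$ has the following outcomes.

- Suppose $a$ permits a tick-free string from $q$ after which neither $tick$ nor any enforceable event is both active in $G_i$ and enabled by $a$. Then the outcome is $\bot$, with empty observation.
- Otherwise there is an outcome for each tick-free $s$ such that $a$ permits $s\,tick$ from $q$. The observation is the observable part of $s$. The next state is $(\delta_i(q,s\,tick),V')$, where $V'$ collects the state–command pairs at all prefixes of $s$.

Consider tuples $((q_i,V_i))_i$ without $\bot$. Such a tuple is in $\mathsf{Safe}$ if every element of $\prod_iV_i$ satisfies condition 2. It is in $\mathsf{Mark}$ if some element of $\prod_iV_i$ has its global state in $Q_m$.

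Each supervisor determines an action from its view at the start of a slot. A *play* is a resulting finite sequence of outcomes and fates.

**Proposition 1.** *Supervisors form a solution if and only if every play ends in $\mathsf{Safe}$ and has a proper extension ending in $\mathsf{Mark}$.*

*Proof.* The proof is given in Appendix A. ∎

### C. Clusters

Fix $u\ge1$ and put $w=nu$. A link is *fast* if $U\le u$, and *slow* otherwise. A *cluster* is a connected component of the graph of fast links. A *group* is the set of clusters in one connected component of the whole network.

The *report* of a supervisor for slot $s$ consists of its observation in that slot and the ages of the packets it read from each fast channel at the start of that slot. Its *fast view* at the start of slot $t$ consists of:

- its own earlier reports;
- all reports that can have reached it through chains of delivered fast packets;
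- the ages of the fast packets just read.

The fast view contains all reports of the cluster for slots $\le t-w$. Call these the *common part*, and call the rest the *private part*.

We regard each cluster $c$ as one agent $(X_c,x_c^0,A_c,O_c,\Delta_c)$.

- Its state holds the members' states, their reports for the last $w-1$ slots, and the last $w$ fates of each of its fast channels, initially padded with blanks. This state determines every private part.
- An action prescribes, for each member, a map from private parts to that member's actions.
- A transition applies these maps and chooses outcomes and legal fates. Its observation in slot $t$ is the tuple of reports for slot $t-w+1$.

Before slot $t$, the cluster has observed exactly the common part. Hence choosing cluster actions from the cluster's past observations is equivalent to choosing each member's actions from its fast view. The sets $\mathsf{Safe}$ and $\mathsf{Mark}$ carry over to $\prod_cX_c$.

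The cluster agents, these two sets and the partition into groups form the *cluster system*. It does not depend on the types of the slow links.

## IV. Tolerable Networks for Distributed Nonblocking Control

### A. The dichotomy

**Definition 3.** A catalog is *tame* if, for every $L$, it contains only finitely many types with latency $L$.

Constant delays $(N,N,0)$ form a tame catalog, and so do the types with $N+M\le100L+100$. The catalogs $\{(0,N,0)\}$ and $\{(0,0,M)\}$ are not tame.

**Theorem 1.** *The tolerance problem for a catalog $\mathfrak C$ is decidable if and only if $\mathfrak C$ is tame.*

We derive this from the next two theorems. For a nondecreasing computable function $g\ge1$, a *$g$-network* is a network in which every link has $U\le g(L)$.

**Theorem 2.** *From a plant, a specification and $g$, one can compute integers $\Lambda$ and $\lambda$ with the following properties.*

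1. *Let two $g$-networks on the same graph differ only on links that have $L\ge\Lambda$ in both. Then both are tolerable or neither is.*
2. *Tolerability of a given $g$-network is decidable.*
3. *For a tolerable $g$-network, one can construct a solution with at most $\lambda$ distinct packets and at most $\lambda U_{\max}$ states per supervisor. Here $U_{\max}$ is the largest $U$ of a link, or $1$ if there are no links.*

*Proof.* The proof is given in Appendix C. ∎

Every network is a $g$-network for a constant $g$, so tolerability of any single network is decidable. The constants are iterated exponentials, and we make no claim of efficiency. For a fixed plant, specification and $g$, however, a supervisor needs only $\log_2U_{\max}+O(1)$ bits of memory.

**Theorem 3.** *From $L\ge0$ and a finite set $\mathcal T$ of Wang tiles, one can construct two fully observed subsystems and a specification with $R=\emptyset$ such that the following hold for a link of type $(L,N,M)$ between them.*

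1. *If $\mathcal T$ tiles the plane, the network is tolerable for all $N\ge L$ and $M\ge0$.*
2. *If the network is tolerable and $N+M\ge L+2k$, then $\mathcal T$ tiles a $k\times k$ square.*

*Proof.* The proof is given in Appendix D. ∎

*Proof of Theorem 1.* Let $\mathfrak C$ be tame. Using Presburger arithmetic, we can compute a function $g$ such that all its types satisfy $U\le g(L)$. For each link, list the finitely many permitted types with $L<\Lambda$. Add one permitted type with $L\ge\Lambda$ if there is one, which is decidable. By Theorem 2, it suffices to test the finitely many networks built from these lists.

If $\mathfrak C$ is not tame, it has infinitely many types with some latency $L$, and $N+M$ is unbounded among them. For the plant of Theorem 3, all these types are tolerable if and only if $\mathcal T$ tiles the plane. ∎

**Corollary 1.** *Consider two fully observed subsystems joined by a link $(0,N,0)$. No computable function of the plant and specification bounds the largest tolerable $N$ whenever a largest one exists. The same holds for $M$ and links $(0,0,M)$.*

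*Proof.* Given such a bound for the plant of Theorem 3, test one larger value by Theorem 2. The answer is positive exactly when $\mathcal T$ tiles the plane. ∎

The next result shows that nonblockingness causes the undecidability.

**Theorem 4.** *Suppose $Q_m=Q$, or the specification asks for exact matching. One can compute $\Lambda'$ from the plant and specification such that adding or deleting links with $U>\Lambda'$ never changes tolerability. For such specifications, the tolerance problem is decidable for every catalog.*

*Proof.* The proof is given in Appendix E. ∎

**Remark 2.** On lossless links, one may instead demand nonblockingness separately for every fixed sequence of delays. This is equivalent to tolerability with each type $(L,N,0)$ replaced by $(N,N,0)$. Constant delay $N$ is one such sequence, and conversely receivers can emulate it by time-stamping and buffering. Theorem 2 therefore gives a cutoff for this stronger requirement, even when $L=0$.

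### B. Plans

Theorem 2 rests on a criterion that does not mention the types of the slow links. Fix a cluster system. A *belief* of cluster $c$ is a nonempty subset of $X_c$. Write
$$\mathrm{post}(B,a,o)=\{x':(o,x')\in\Delta_c(x,a)\text{ for some }x\in B\}.$$
A *forecast* of a group $J$ is a tuple $z=(z_c)_{c\in J}$, where $z_c$ is a set of beliefs of $c$.

A *configuration* gives each group a forecast. It also gives each cluster a state $x_c$, a current belief $B_c\ni x_c$, and a further belief $C_c$, called its *checkpoint*. The *mode* of $c$ is $(z,C_c,B_c)$, where $z$ is its group's forecast. Initially $x_c=x_c^0$, $B_c=C_c=\{x_c^0\}$ and $z_c=\{B_c\}$.

Two kinds of letters act on configurations.

- A *rule* assigns an action to each cluster and mode. Each cluster takes its assigned action $a$, moves along some $(o,x')\in\Delta_c(x_c,a)$, and replaces $B_c$ by $\mathrm{post}(B_c,a,o)$. This takes one slot.
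- An *update* assigns a new forecast to each group $J$ and each value of $(z,(C_c)_{c\in J})$. The forecasts are changed accordingly, and then each $C_c$ is set to $B_c$. This takes no time.

There are finitely many letters, and each configuration has a successor under each letter.

**Definition 4.** A *plan* is an infinite sequence of *blocks*, each consisting of one or more rules followed by an update. It is *good* if every configuration reachable at any position has $(x_c)_c\in\mathsf{Safe}$ and, following the rest of the plan, can be in $\mathsf{Mark}$ immediately after some later rule.

Let $\kappa$ be the number of configurations, and put $K=3^\kappa$.

**Proposition 2.** *Suppose every slow link has $L\ge2K+w$. The network is tolerable if and only if there is a good plan with exactly $K$ rules in every block. This condition is decidable. If it holds, one can construct a solution as in Theorem 2(3), with a constant computable from the cluster system and $u$.*

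*Proof.* The proof is given in Appendix B. ∎

### C. Application

Consider a cell with two robots. Robot 1 receives a part of kind $a$ or $b$ through an observable uncontrollable event, and holds it. Robot 2 irrevocably mounts tool $a$ or tool $b$ through a controllable event. Both can wait indefinitely. A part with the wrong tool is illegal, and a state is marked once a tool is mounted.

Without a link, mounting either tool risks a mismatch, so every safe pair of supervisors blocks. With a link of any type, supervisor 2 can wait to learn the kind of the part. Thus every link is tolerable, although the absence of a link is not. For nonblocking control, slow links cannot be deleted as in Theorem 4. The updates of a plan capture what they still contribute.

## V. Conclusion

For independent timed subsystems with state specifications and designed packets, we have determined the Presburger catalogs of two-way links whose tolerance problem is decidable. They are those in which latency bounds jitter and burst length. For these catalogs, the tolerable networks have a computable finite description. For the others, undecidability arises with two supervisors and is due to nonblockingness. Links with unrelated parameters in their two directions are not covered, and efficient special cases remain to be found.

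## Appendix

### A. Proof of Proposition 1

Admissibility is equivalent to its local form: if $tick$ is inactive in $G_i$ or disabled by supervisor $i$, an enforceable event of $G_i$ can occur. The local form clearly implies the global one. For the converse, let the other subsystems execute enforceable events until none is possible. This terminates, because every cycle contains $tick$. It does not change the view of supervisor $i$. Global admissibility now supplies an enforceable event of $G_i$.

Hence the supervisors are admissible exactly when $\bot$ is unreachable. In that case every permitted local string within a slot can be completed by a $tick$. The global strings of a slot are all interleavings of the local ones. For given outcomes, these interleavings visit exactly the elements of $\prod_iV_i$. This proves the claim about safety.

If the supervisors are nonblocking, extend a play to a marked state and complete that slot. This gives a proper extension ending in $\mathsf{Mark}$. Conversely, given a history, complete its slot and extend the resulting play to $\mathsf{Mark}$. A suitable interleaving of the last slot passes through $Q_m$. ∎

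### B. Proof of Proposition 2

**(ONLY IF part.)** Take a solution. We may assume that every packet is its sender's entire view, since the receiver can compute the original packet from it.

*Step 1: fixing the fates on slow links.* We choose these fates in stages. Suppose they are fixed through slot $T$, initially $T=0$. Among the plays of length at most $T$ that agree with them, take a shortest one not yet served. Prolong it to length $T$ in agreement with these fates. By Proposition 1, prolong it further to $\mathsf{Mark}$ in some slot $T'>T$. Adopt the slow fates of this extension through $T'$, and declare the play served.

There are finitely many plays of each length, so every play that agrees with the limiting fates is served. With those fates fixed, both conditions of Proposition 1 still hold.

*Step 2: passing to clusters.* Views are now functions of reports. A chain of packets that arrives by slot $t$ and uses a slow link starts no later than slot $t-1-2K-w$. A view at the start of slot $t$ is therefore determined by the fast view and the group's reports for slots $\le t-1-2K-w$.

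We obtain strategies $\pi_c$ for the cluster agents. The action of $c$ in slot $t$ depends only on its own past observations and on its group's observations in slots $\le t-2K$. Every $\pi$-play ends in $\mathsf{Safe}$ and has a proper extension ending in $\mathsf{Mark}$.

*Step 3: independence.* Let block $k$ consist of slots $(k-1)K+1,\dots,kK$. For block $k$, split the observations of a group into a *head* $h$ and *tails* $y_c$. The head contains all its observations in blocks $\le k-2$. The tail $y_c$ contains the later observations of $c$.

Up to slot $kK$, the actions of $c$ depend only on $h$ and its own tail. Write $\pi_c(h,y)$ for its next action. Write $\beta_c(h,y)$ for the set of its states consistent with these observations and actions, obtained by iterating $\mathrm{post}$. Given their actions, clusters move independently, so the following holds.

> **(I)** Choose a head for each group and a tail for each cluster, with all tails ending in the same slot. Choose any $x_c\in\beta_c(h,y_c)$ for each $c$. Then some $\pi$-play has these observations and ends in $(x_c)_c$.

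Let $\varphi_k(h)$ be the forecast whose $c$-component consists of the nonempty sets $\beta_c(h,y)$ with $y$ ending in slot $(k-1)K$.

*Step 4: constructing a safe plan.* We build the plan letter by letter, together with a dictionary. During block $k$, the dictionary contains:

- for each reachable forecast $z$ of a group, a head $h(z)$ with $\varphi_k(h(z))=z$;
- for each $C\in z_c$, a tail $v_c(z,C)$ ending in slot $(k-1)K$, with $\beta_c(h(z),v_c(z,C))=C$;
- for each currently reachable mode $(z,C,B)$ of $c$, a tail $y_c(z,C,B)$ that extends $v_c(z,C)$ to the current slot, with $\beta_c(h(z),y_c(z,C,B))=B$.

In particular, we maintain $C\in z_c$ for reachable modes. Entries of the first two kinds are fixed throughout the block. Initially all entries are empty words.

The next rule assigns to mode $(z,C,B)$ the action $a=\pi_c(h(z),y_c(z,C,B))$. Every mode reachable afterwards has the form $(z,C,\mathrm{post}(B,a,o))$ for some such $B$ and some $o$. Choose one such pair and take $y_c(z,C,B)\,o$ as the new entry.

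After $K$ rules we define the update. For reachable $(z,(C_c)_c)$, let $h'$ be $h(z)$ extended by the tails $v_c(z,C_c)$. Let the new forecast be $z'=\varphi_{k+1}(h')$. It depends only on $(z,(C_c)_c)$, as required.

If $B_c$ is the current belief, write $y_c(z,C_c,B_c)=v_c(z,C_c)\,y_c'$. Then
$$\beta_c(h',y'_c)=B_c. \tag{1}$$
So the new checkpoint $B_c$ belongs to $z'_c$. Choose as $h(z')$ any head with forecast $z'$. Choose the tails $v_c(z',C)$, which exist by the definition of $\varphi_{k+1}$, and put $y_c(z',C,C)=v_c(z',C)$. On unreachable arguments, rules and updates are arbitrary.

By (I), the entries of any reachable configuration are the observations of a $\pi$-play that ends in its states. Hence those states are in $\mathsf{Safe}$.

*Step 5: making the plan good.* We use the choices left open in Step 4. An *obligation* is a position together with a configuration reachable there. Take an unserved obligation with the earliest position. Follow any path from it to a configuration $\xi$ at the current end of the plan.

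By (I), some $\pi$-play has the entries of $\xi$ as observations and ends in the states of $\xi$. Extend it properly to a $\pi$-play $\rho$ ending in $\mathsf{Mark}$. We continue the construction so that a descendant of $\xi$ always has the states of $\rho$ and has the observations of $\rho$ as its entries.

At a rule, this descendant takes the actions of $\rho$, so it can take the same transitions. For its new modes, choose the extended tails of $\rho$.

At an update, its $h'$ is the new head of $\rho$. Choose $h(z')=h'$ and $v_c(z',B_c)=y'_c$, which (1) permits.

These choices concern one forecast per group and one mode per cluster, so they do not conflict. When $\rho$ ends, the obligation is served and the plan has grown. Each position has finitely many obligations, so all are eventually served. The plan is good.

**(Decidability.)** Define a Büchi automaton whose states are pairs $(Y,Z)$ of sets of configurations, where $Z\subseteq Y$ and all members of $Y$ are safe. It has at most $K$ states. Initially $Y$ contains just the initial configuration and $Z=\emptyset$. The accepting states are those with $Z=\emptyset$.

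On reading a letter, $Y$ becomes the set of all its successors, and the automaton blocks if one is unsafe. The automaton also guesses one successor for each member of $Z$, or for each member of the old $Y$ if $Z=\emptyset$. The guesses form the new $Z$, except that those in $\mathsf{Mark}$ are dropped when the letter is a rule.

Suppose $Z$ is empty infinitely often. Each reachable configuration has a descendant at a position where $Z$ is empty, and the subsequent guesses lead that descendant to $\mathsf{Mark}$. So the plan is good.

Conversely, on a good plan, always guess a successor on a shortest path to $\mathsf{Mark}$ that ends with a rule. The largest remaining distance in $Z$ decreases until $Z$ is empty. Thus the automaton accepts a plan exactly when it is good. Restricting to blocks of $K$ rules and testing emptiness decides the condition.

**(IF part.)** Take an accepting run on such a plan. Choose two block boundaries with the same automaton state and an accepting visit between them. This gives an accepted, ultimately periodic plan.

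Each block has $K$ rules, so some nonempty segment of its rules labels a cycle of the automaton. Repeat this segment $D=nU_{\max}$ times. The resulting plan is still accepted, hence good, and every block has at least $D$ rules.

Each supervisor stores its position in this plan, using a finite pointer and a counter up to $D$, together with the mode of its cluster.

On fast links, it sends the slot number modulo $w$ and the reports it knows for the last $w$ slots. Each member can then compute its private part and the cluster's latest observation. So it can apply the rule and maintain $B_c$.

On all links, it sends the checkpoints it knows for the current block, tagged with the block's parity. Packets are read in the same block or the next, so the tag identifies outdated checkpoints. Checkpoints are constant during a block, and they reach the whole group within $(n-1)U_{\max}<D$ slots. Every supervisor can therefore compute the update.

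Whatever the slow channels do, the cluster agents follow exactly the paths of configurations along the plan. By Proposition 1, we have a solution. Apart from the counter, memory and packets depend only on the cluster system and $u$. ∎

### C. Proof of Theorem 2

For a given plant, specification and $u$, there are finitely many cluster systems, and they can be listed. Let $K(u)$ be the largest of their values $K$. Put $e=n(n-1)/2$ and
$$b_0=0,\qquad b_{j+1}=b_j+2K(g(b_j))+n\,g(b_j),\qquad \Lambda=b_{e+1}.$$

A network has at most $e$ links. Hence some interval $[b_j,b_{j+1})$ with $0\le j\le e$ contains the latency of no link. Take $u=g(b_j)$. Links with $L<b_j$ have $U\le u$ and are fast. All other links have $L\ge2K(u)+nu$, so they are slow and satisfy the hypothesis of Proposition 2. This proves part 2.

Two networks as in part 1 have the same empty interval, the same fast links and the same groups. Their cluster systems coincide, and part 1 follows from Proposition 2.

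For part 3, let $\lambda$ be the largest constant of Proposition 2 over the finitely many cluster systems with $u\in\{g(b_0),\dots,g(b_e)\}$. ∎

### D. Proof of Theorem 3

*Construction.* Put $\ell=L+1$ and $p=2\ell+1$. In every slot, each subsystem executes one controllable *action* event, then one uncontrollable *input* event, $ok$ or $fail$, and then $tick$. All action and input events are observable and enforceable. An action specifies whether to *stop*, whether to *close*, a tile, and a guess in $\{ok,fail\}$.

A *session* of a subsystem starts in slot 1 or just after a slot in which it closed. It lasts through the next slot in which it closes. The subsystem begins each session *running*. Its *halting slot* $s$ is the first slot of the session in which it stops or receives $fail$. From slot $s$ to the end of the session, it is *halted*.

A pair of states just before the $t$-th $tick$ is illegal in the following cases.

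- **(F1)** Exactly one subsystem closes, or a subsystem closes in the first slot of its session.
- **(F2)** One subsystem is running and the other is halted with $s\le t-\ell$.
- **(F3)** Subsystem 1 closes, and its guess differs from the input of subsystem 2 in the second slot of the session.
- **(F4)** A subsystem is halted with $s<t$, and its tile does not fit to the right of its previous tile.
- **(F5)** Both are halted, with halting slots $s_1,s_2$. Either $s_2\equiv s_1\pmod p$ and their tiles differ, or $s_2\equiv s_1+1\pmod p$ and the tile of subsystem 2 does not fit above that of subsystem 1.

All other states are legal. A pair is marked if both subsystems are about to tick, have closed in this slot, and are running.

Each subsystem needs to store only $t$ and $s$ modulo $p$, $\min(t-s,\ell)$, its position in the session capped at 3, its second input, its current action and its previous tile. The subsystems are therefore finite and independent.

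*Part 1.* Let $\tau(t,s)$ be the tile in column $t$ and row $s$ of a tiling of the plane. Both supervisors send their views and use sessions of $U+2$ slots. This avoids (F1). Supervisor 1 learns the second input of subsystem 2 by the closing slot, which avoids (F3).

In a session starting in slot $t_0$, a running subsystem stops in slot $t\ge t_0+\ell$ unless it has just read the other's packet of slot $t-\ell$ and that packet shows the other running. This avoids (F2), and it ensures $|s_1-s_2|\le\ell$ when both are halted.

In slot $t$, a subsystem chooses $\tau(t,s)$ if it halted in a slot $s<t$, and $\tau(t,t)$ otherwise. Since $p=2\ell+1$, the congruences in (F5) imply equalities. So (F4) and (F5) are avoided.

After any history, let all inputs be $ok$, and give each new packet the least legal delay. After at most $N$ slots this delay is $L$. A later session then ends with both subsystems running. Hence the supervisors are nonblocking.

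*Part 2.* Take a solution and a history $\rho$ that ends in a marked state in slot $T$. Let $t_0<T$ be the first slot of that session. Where a supervisor enables several action events, select one as a function of its view, consistently with $\rho$. Histories are now determined by inputs and fates. They have the following property.

> **(∗)** If a subsystem is running in slot $t$, and slot $t-\ell$ is in the same session, then in slot $t$ it read the packet sent to it in slot $t-\ell$.

Otherwise, change the other subsystem's input in slot $t-\ell$ to $fail$, keeping all fates and all other inputs. The first subsystem's view through slot $t$ is unchanged. By (F1) their sessions coincide, so (F2) occurs, a contradiction.

Put $\theta=\min(T,t_0+U)$ and $s_0=t_0+1+\ell$. For $s_1\ge s_0$ and $s_2\in\{s_1,s_1+1\}$, define a history $E(s_1,s_2)$ through slot $\theta$. It has the inputs and fates of $\rho$, except that if $s_i\le\theta$, the channel into supervisor $i$ has a blackout from slot $s_i-\ell$.

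The blackout is legal, because (∗) shows that the preceding packet was not lost in $\rho$. It lasts beyond slot $\theta$, because $s_i-\ell+U>t_0+U$.

Through slot $\theta$, supervisor $i$ reads only packets sent before slot $s_i-\ell$, at the same times as in $\rho$. For the other supervisor $j$ we have $s_i-\ell\le s_j$. Induction on slots shows that these packets have the same contents as in $\rho$, and that the view of $i$ before slot $s_i$ is as in $\rho$. Consequently, *the view of supervisor $i$ through slot $\theta$ depends only on $s_i$*.

In $E(s_0,s_0)$, the view of supervisor 1 would be the same if the input of subsystem 2 in slot $t_0+1$ were changed. By (F1) and (F3), subsystem 1 does not close in slots $t_0,\dots,\theta$. Consider the chain
$$E(s_0,s_0),\ E(s_0,s_0+1),\ E(s_0+1,s_0+1),\ \dots$$
Consecutive histories give one supervisor the same view. By (F1), nobody closes in these slots in any history of the chain. The chain eventually agrees with $\rho$ through slot $\theta$, and in $\rho$ both close in slot $T$. Thus $\theta<T$, and so $\theta=t_0+U$.

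If $s_i\le\theta$, then subsystem $i$ has halting slot exactly $s_i$ in $E(s_1,s_2)$. It is running earlier, as in $\rho$, and by (∗) it is not running in slot $s_i$.

For $s_0\le s\le t\le\theta$, let $\tau_i(t,s)$ be its tile in slot $t$ when $s_i=s$. Condition (F5) in $E(s,s)$ gives $\tau_1=\tau_2$. Condition (F5) in $E(s,s+1)$ shows that $\tau_1(t,s+1)$ fits above $\tau_1(t,s)$. Condition (F4) gives horizontal matching.

If $N+M\ge L+2k$, then $s_0+2k-2\le\theta$. Rows $s_0,\dots,s_0+k-1$ and columns $s_0+k-1,\dots,s_0+2k-2$ form a tiled $k\times k$ square. ∎

### E. Proof of Theorem 4

For these specifications, admissible safe supervisors are automatically nonblocking. Let $P(u)$ be the largest value of $\prod_c2^{2^{|X_c|}}$ over the cluster systems for $u$. With $e=n(n-1)/2$, put
$$u_0=1,\qquad u_{j+1}=u_j+P(u_j),\qquad\Lambda'=u_{e+1}.$$
Some interval $(u_j,u_{j+1}]$ with $j\le e$ contains the value $U$ of no link. Take $u=u_j$. We claim that the network is tolerable if and only if its subnetwork of fast links is. One direction is immediate, since supervisors can ignore links.

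For the other, take a solution and impose a blackout from slot 1 on every slow channel. The clusters then remain safe for $P(u)$ slots using only their own observations. Let $F_c(t)$ be the set of beliefs that cluster $c$ can have after $t$ slots.

By independence, every product of beliefs $B_c\in F_c(t)$ lies in $\mathsf{Safe}$. For $t<P(u)$, every $B\in F_c(t)$ has an action all of whose nonempty successor beliefs lie in $F_c(t+1)$. By the choice of $P(u)$, there are $0\le t_1<t_2\le P(u)$ with $F_c(t_1)=F_c(t_2)$ for all $c$.

Each cluster tracks its belief and uses these actions, resetting the time index from $t_2$ to $t_1$. This is safe forever and needs only fast links, which proves the claim.

Adding or deleting links with $U>\Lambda'$ changes neither the empty interval nor the fast subnetwork. Finally, only finitely many types have $U\le\Lambda'$. The tolerance problem thus reduces, as in the proof of Theorem 1, to finitely many networks, each decidable by Theorem 2. ∎
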